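\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eps}{\varepsilon_n}
\newcommand{\bk}{\bar\kappa}

\title{Iterative Hard Thresholding for Zero-Inflated Tobit Models:
Minimax Rates and a Computational Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the zero-inflated Tobit (double-hurdle) model, a zero response is either a censored value or a structural zero, and the data do not say which. We study the sparse high-dimensional model with correlated hurdles, no exclusion restriction and an unknown sub-Gaussian design. We give a polynomial-time estimator, based on Iterative Hard Thresholding (IHT) started at zero, that needs only $n\gtrsim s_0\log(d\vee n)$ observations. Up to factors of $\log n$, its error is $\sqrt{s_0\log d/n}+n^{-1/6}$, and we prove a matching minimax lower bound. The result rests on a dichotomy for all regular likelihoods that depend on the covariates through finitely many linear indices. If no nondegenerate sub-Gaussian prior on the indices has a constant posterior mean, then IHT with a suitable estimating function converges globally at the rate $\sqrt{s_0\log(d\vee n)/n}$ for every sub-Gaussian design. Otherwise there are designs on which low-degree methods need about $\min(s_0^2,d)$ observations. The zero-inflated Tobit model is on the easy side for every correlation. Grouping its response into finitely many categories puts it on the hard side exactly when the correlation is nonzero.
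\end{abstract}

\section{Introduction}

A measurement recorded as zero can mean two things. The quantity may be present but below the detection limit, or it may be absent. A vaccinated child, for instance, may have a weak antibody response or none at all (Moulton and Halsey, 1995). The zero-inflated Tobit model, called the double-hurdle model in econometrics (Cragg, 1971; Blundell and Meghir, 1987), describes such data by two latent regressions. One governs presence and the other governs the level. Their errors may be correlated, and the cause of each zero is unobserved.

High-dimensional theory is available when all zeros come from censoring. M\"uller and van de Geer (2016) study penalized least absolute deviations, and Jacobson and Zou (2024) study the penalized Tobit likelihood. Yang, Zhu and Lian (2024) prove that IHT on this likelihood attains the rate $\sqrt{s\log(d\vee n)/n}$, provided that $s^2\log(d\vee n)=o(n)$ and the initial error is $o(s^{-1/2})$. They propose zero-inflated models as a problem for future work. The Tobit log-likelihood is concave after reparameterization, so a convex program supplies their starting point. Zero inflation removes this concavity, and general guarantees for latent variable models assume a good initial value (Wang et al., 2015; Balakrishnan et al., 2017).

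Two neighbouring problems are better understood. With independent hurdles, the positive responses follow a truncated regression, whose sparse version is treated by Daskalakis et al. (2020). When selection is observed, one can use the two-step method of Heckman (1979). The information matrix of that model can be singular, which leads to $n^{-1/6}$ rates in fixed dimension (Lee and Chesher, 1986; Rotnitzky et al., 2000); see Song (2026) for a minimax study of its slopes. Neither approach applies directly to correlated hurdles, where the correlation is also known to be weakly identified (Smith, 2003). We know of no earlier polynomial-time guarantee for this model in high dimensions.

Our approach keeps the IHT iteration (Blumensath and Davies, 2009; Jain et al., 2014) and replaces the score by another estimating function. For a monotone link, such a replacement is known to give global convergence (Kakade et al., 2011; Juditsky and Nemirovski, 2019). We ask for which likelihoods it is possible. For a \emph{Gaussian} design, the difficulty of an index model is governed by the conditional moments of the index given the response (Damian et al., 2024; Troiani et al., 2025), and a vanishing first moment can force a sample size quadratic in the sparsity (Wang et al., 2019). The algorithms in that literature rely on the Gaussian law of the covariates. We show that one condition on the likelihood, the absence of a \emph{hidden prior}, yields an estimating function that works for all sub-Gaussian designs at once. When the condition fails, a quadratic barrier appears for some design. We then verify the condition for the zero-inflated Tobit model and determine its minimax rate, including at points where the information matrix is singular.

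Section 2 describes the model and the algorithms. Section 3 states the results, and Section 4 discusses their limits. The Appendix contains the proofs.

\section{The zero-inflated Tobit model and IHT}

\subsection{IHT with a known error distribution}

Let $\x=(1,x_1,\ldots,x_d)'$. We observe $n$ independent copies of $(\x,y)$, where
\begin{equation}\label{model}
y^*=\x'\beta^*+\sigma^*\epsilon_1,\qquad w^*=\x'\alpha^*+\epsilon_2,\qquad
y=y^*\,I\{y^*>0,\ w^*>0\}.
\end{equation}
The pair $(\epsilon_1,\epsilon_2)$ is independent of $\x$ and is standard bivariate normal with correlation $\rho^*$. The same covariates may enter both equations.

For a fixed value of $\omega=(\sigma,\rho)$, this is an \emph{index model}:
\begin{equation}\label{index}
y\mid\x\sim P_\xi,\qquad \xi=(\Theta^*)'\x\in\R^k,\qquad \Theta^*\in\R^{(d+1)\times k},
\end{equation}
where $\{P_\xi\}$ is a known family of laws on $\R$ and $k$ is fixed. In \eqref{model} we have $k=2$ and $\Theta=(\beta,\alpha)$, and we write $\xi=(\mu,t)$. Matrices are treated as vectors of their entries, so $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_0$ counts nonzero entries.

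Given an estimating function $\Psi:\R\times\R^k\to\R^k$, put
\[
\widehat G_\Psi(\Theta)=\frac1n\sum_{i=1}^n\x_i\Psi(y_i,\Theta'\x_i)',\qquad
G_\Psi(\Theta)=E\widehat G_\Psi(\Theta).
\]
The direction $G_\Psi(\Theta)$ points towards the truth when
\begin{equation}\label{inner}
\langle G_\Psi(\Theta),\Theta^*-\Theta\rangle=E\big[(\xi-u)'\Psi(y,u)\big],\qquad u=\Theta'\x,
\end{equation}
is positive. If $E[\xi\mid y,u]=u$, then \eqref{inner} vanishes for every $\Psi$. This motivates the following definition, which involves neither the design nor the dimension.

\begin{definition}
A law $\nu$ on $\R^k$ is a \emph{hidden prior} for $\{P_\xi\}$ if it is not a point mass, $\int e^{c\|\xi\|^2}d\nu<\infty$ for some $c>0$, and
\[
E[\xi\mid y]=E\xi\quad\text{almost surely, when }\xi\sim\nu\text{ and }y\mid\xi\sim P_\xi .
\]
\end{definition}

Lemma \ref{dual} shows that this is the only obstruction. Without hidden priors, there is a finite sum
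\begin{equation}\label{psi1}
\Psi_1(y,u)=\sum_{l=1}^L v_l\cos(w_l'u+a_l)\,I\{y\le c_l\},\qquad v_l,w_l\in\R^k,
\end{equation}
that makes \eqref{inner} positive for all designs and all bounded $\Theta$ outside a small neighbourhood of $\Theta^*$. Inside that neighbourhood we use the gradient of nonlinear least squares,
\begin{equation}\label{psi2}
\Psi_2(y,u)=DB(u)'\{b(y)-B(u)\},\qquad B(u)=\int b\,dP_u .
\end{equation}
Here $b$ is a fixed vector of indicators and $DB$ is the Jacobian of $B$. For model \eqref{model} we take the indicators of $(0,1]$, $(1,2]$ and $(2,\infty)$. In Algorithm 1, the operator $H_s$ keeps the $s$ entries of largest magnitude and sets the others to zero.

\begin{algorithm}[H]
\caption{Two-stage IHT for an index model}
\begin{algorithmic}[1]
\Require sparsity level $s$, step sizes $\eta_1,\eta_2$, iteration counts $T_1,T_2$.
\State Set $\Theta=0$.
\For{$j=1,2$}
\State Repeat $T_j$ times: $\Theta\leftarrow H_s\big(\Theta+\eta_j\widehat G_{\Psi_j}(\Theta)\big)$.
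\EndFor
\State \Return $\widehat\Theta=\Theta$.
\end{algorithmic}
\end{algorithm}

\subsection{IHT with unknown scale and correlation}

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and let $g=\phi/\Phi$ and $\kappa=\rho\sigma$. On the event $\{w^*>0\}$, the variable $y^*$ has the conditional sub-density
\begin{equation}\label{dens}
f(y)=\frac1\sigma\,\phi\Big(\frac{y-\mu}{\sigma}\Big)\,
\Phi\Big(\frac{t+\rho(y-\mu)/\sigma}{\sqrt{1-\rho^2}}\Big),\qquad y\in\R.
\end{equation}
The observed response has density $f$ on $(0,\infty)$ and its remaining mass at zero. Since $\int e^{zy}f(y)dy=e^{\mu z+\sigma^2z^2/2}\Phi(t+\kappa z)$, the total mass of $f$ is $\Phi(t)$. The first three cumulants of $f/\Phi(t)$ are
\begin{equation}\label{cum}
M=\mu+\kappa g(t),\qquad V=\sigma^2+\kappa^2g'(t),\qquad \kappa^3g''(t).
\end{equation}

We run Algorithm 1 over a grid of values of $\omega$ and compare the fits on held-out data. The likelihood determines $\kappa^3$ only up to the high-dimensional estimation error, so we add two scalar moment checks. Let $N_{M,V}$ be the normal density with mean $M$ and variance $V$. For $j=2,3$, let $\psi_j(\cdot;M,V)$ be the function that is a cubic polynomial on $(0,1]$, is zero elsewhere, and satisfies
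\begin{equation}\label{bio}
\int_0^1\psi_j(y;M,V)\,\partial_M^lN_{M,V}(y)\,dy=I\{l=j\},\qquad l=0,1,2,3 .
\end{equation}
It exists and is continuous in $(M,V)$, because $\partial_M^lN_{M,V}/N_{M,V}$ is a polynomial of exact degree $l$. For a fit $(\Theta_\omega,\omega)$, let $f_i,M_i,V_i$ be the values of \eqref{dens} and \eqref{cum} at $\x_i$. Taking $n$ even, define
\[
U_j(\omega)=\frac2n\sum_{i>n/2}I\{\|\Theta_\omega'\x_i\|\le R_0\}
\Big\{\psi_j(y_i;M_i,V_i)-\int_0^1\psi_j(y;M_i,V_i)f_i(y)\,dy\Big\}.
\]
The constant $R_0$ is fixed in the Appendix, and $K$, $s_0$ and $\Omega$ are given in Assumption 1 below. Throughout,
\[
\eps=\sqrt{\frac{s_0\log(d\vee n)}{n}},\qquad \lambda_n=\sqrt{\frac{\log n}{n}} .
\]

\begin{algorithm}[H]
\caption{IHT for zero-inflated Tobit regression}
\begin{algorithmic}[1]
\Require sparsity bound $s_0$, constants $K,R_0,C_1$.
\For{$\omega$ in a grid of $\Omega$ with mesh $n^{-1/2}$}
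\State Run Algorithm 1 for this $\omega$ on the first $n/2$ observations, obtaining $\Theta_\omega$.
\State Discard $\omega$ if $\|\Theta_\omega\|>2K$.
\State Compute $U_2(\omega)$, $U_3(\omega)$ and the log-likelihood $\ell(\omega)$ of the other observations.
\EndFor
\State \Return any remaining $(\Theta_\omega,\omega)$ with $\ell(\omega)\ge\max\ell-C_1n\eps^2$,
\[
|U_2(\omega)|\le C_1(\lambda_n+\eps^2+\kappa^2)\quad\text{and}\quad
|U_3(\omega)|\le C_1(\lambda_n+\eps^3+\eps\kappa^2).
\]
\end{algorithmic}
\end{algorithm}

\section{Convergence and statistical rates}

Fix $K\ge2$. The positive constants $c$ and $C$ may change from line to line. They depend on $K$ and on the family $\{P_\xi\}$, but not on $n$, $d$, $s_0$ or the design. We write $a\lesssim b$ for $a\le Cb$. Running times count arithmetic operations and evaluations of fixed functions, such as normal integrals, at unit cost.

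\begin{itemize}
\item \textbf{Assumption 1 (Sparsity and signal strength)}: $\|\Theta^*\|_0\le s_0$ and $\|\Theta^*\|\le K$. In model \eqref{model}, $\omega^*$ lies in $\Omega=[1/K,K]\times[-1+1/K,1-1/K]$.
\item \textbf{Assumption 2 (Sub-Gaussian designs)}: $E\exp\{(\x'v)^2/K^2\}\le2$ and $E(\x'v)^2\ge1/K$ for all unit vectors $v$.
\item \textbf{Assumption 3 (Regular family)}: The map $\xi\mapsto P_\xi$ is injective and twice continuously differentiable in total variation norm, with bounded first and second derivatives. Its $k$ first derivatives are linearly independent at every point.
\end{itemize}

\begin{remark}
The design may be discrete and its coordinates may be dependent. Assumption 3 asks for smoothness and identifiability, and involves no concavity or monotonicity. We prove it for model \eqref{model} and for its grouped version. No assumption on an initial value is made.
\end{remark}

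The first two theorems give the dichotomy for general index models.

\begin{theorem}\label{t1}
(IHT without hidden priors) Consider model \eqref{index} under Assumptions 1--3, and suppose that the family has no hidden prior. There are $\Psi_1,\Psi_2,\eta_1,\eta_2,T_1$, depending only on $K$ and the family, and choices $s=O(s_0)$ and $T_2=O(\log n)$, with the following property. If $\eps\le c$, then Algorithm 1 runs in time $O(nd\log n)$ and
\[
\|\widehat\Theta-\Theta^*\|\lesssim\sqrt{\frac{s_0\log(d\vee n)}{n}}
\]
with probability at least $1-C/n$. If the first stage is replaced by an exhaustive search, the same error bound holds whether or not a hidden prior exists.
\end{theorem}

Thus hidden priors do not affect the statistical rate. They do affect two standard classes of efficient procedures. A \emph{degree-$D$ statistic} is a polynomial of total degree at most $D$ in the covariates of the sample, whose coefficients are arbitrary square-integrable functions of the responses (see Kunisky et al., 2022). A \emph{statistical query algorithm} with parameter $n$ adaptively chooses functions of $(\x,y)$ with values in $[0,1]$. It receives the mean $q$ of each with an adversarial error of at most $\max\{1/n,\sqrt{q(1-q)/n}\}$ (Feldman et al., 2017).

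\begin{theorem}\label{t2}
(Lower bounds from a hidden prior) Suppose that the family satisfies Assumption 3 and has a hidden prior. There are $K$ and $c_0>0$ such that the following holds for $2k^2\le s_0\le d$, as $n,d\to\infty$. There is a random law $Q_W$ of $(\x,y)$ satisfying \eqref{index} and Assumptions 1--2, and a law $Q_0$ under which $\x$ and $y$ are independent, such that:
\begin{enumerate}
\item[(i)] If $nD^2=o(\min\{s_0^2,d\})$, then
\[
\sup_F\frac{E_WE_{Q_W^n}F}{(E_{Q_0^n}F^2)^{1/2}}=1+o(1),
\]
where $F$ ranges over degree-$D$ statistics. Any estimator whose error is at most $c_0$ with probability $1-o(1)$ gives a test of $Q_0$ against $Q_W$ with vanishing errors, using $n$ further observations and $O(nd)$ further operations.
\item[(ii)] Suppose that $\chi^2(Q_W\|Q_0)$, which depends only on the family and the prior, is finite. If $n\le c\min\{s_0^2,d\}/\log^4d$, then every statistical query algorithm with at most $d^{c\log d}$ queries has, for some valid answers, error at least $c_0$ with probability $1-o(1)$.
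\end{enumerate}
\end{theorem}

We now return to model \eqref{model}, with all parameters unknown. For $\vartheta=(\beta,\alpha,\sigma,\rho)$, let $p_\vartheta(y\mid\x)$ be the conditional density of the response, and define the Hellinger distance by $h^2(\vartheta,\tilde\vartheta)=E_\x\int(\sqrt{p_\vartheta}-\sqrt{p_{\tilde\vartheta}})^2$.

\begin{theorem}\label{t3}
(IHT for zero-inflated Tobit) For every $\omega$, model \eqref{model} satisfies Assumption 3 and has no hidden prior. Under Assumptions 1--2, if $C_1$ is a large enough constant and $\eps\le c$, then Algorithm 2 runs in time $O(n^2d\log n)$. With probability at least $1-C/n$, it returns an estimator satisfying
\begin{align}
h(\widehat\vartheta,\vartheta^*)+\|\widehat\alpha-\alpha^*\|&\lesssim\eps,\label{r1}\\
\|\widehat\beta-\beta^*\|+|\widehat\sigma-\sigma^*|+|\widehat\rho-\rho^*|
&\lesssim\eps+\min\Big\{\Big(\frac{\log n}{n}\Big)^{1/6},\ \frac1{(\rho^*)^2}\sqrt{\frac{\log n}{n}}\Big\}.\label{r2}
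\end{align}
If $\inf_vE\{g(\x'\alpha^*)-\x'v\}^2\ge c_1>0$, the second term in \eqref{r2} can be dropped, with a constant that also depends on $c_1$.
\end{theorem}

The slow term in \eqref{r2} does not involve $s_0$ or $d$. It is dominated by $\eps$ when $\rho^*$ is bounded away from zero, and also when $s_0\ge n^{2/3}$. Both terms are necessary.

\begin{theorem}\label{t4}
(Minimax lower bound) Consider model \eqref{model} with independent standard normal covariates. Let $s_0\le d/8$ and $a_n=\sqrt{s_0\log(d/s_0)/n}\le1$. For every estimator and each of the losses $h(\widehat\vartheta,\vartheta^*)$, $\|\widehat\alpha-\alpha^*\|$ and $\|\widehat\beta-\beta^*\|$, there is a parameter satisfying Assumption 1 at which the loss is at least $ca_n$ with probability at least $c$. Moreover, for $0<a\le c$,
\[
\sup_{\vartheta^*}P\big(\|\widehat\beta-\beta^*\|\ge a\big)\ge\tfrac14\exp(-Cna^6),
\]
and the same holds for $|\widehat\rho-\rho^*|$.
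\end{theorem}

When $s_0\le\sqrt d$ and $\log n\lesssim\log d$, Theorems \ref{t3} and \ref{t4} match up to constants. At confidence level $1-C/n$, the minimax error for $\beta$ is then of order
\[
\sqrt{s_0\log d/n}+(\log n/n)^{1/6},
\]
and it is attained in polynomial time.

Responses near a detection limit are often reported in categories. Fix $\sigma=1$, $\rho\in(-1,1)$ and cut points $0=y_{(0)}<y_{(1)}<\cdots<y_{(J)}=\infty$. Record $0$ if $y=0$, and record $j$ if $y\in(y_{(j-1)},y_{(j)}]$. This is the zero-inflated ordered probit model of Harris and Zhao (2007).

\begin{theorem}\label{t5}
(Grouped responses) For every $J\ge3$ and all cut points, the grouped family satisfies Assumption 3. It has a hidden prior if and only if $\rho\ne0$. In that case both parts of Theorem \ref{t2} apply.
\end{theorem}

With correlated hurdles, therefore, no fixed grouping is harmless for all sub-Gaussian designs. The constant $K$ of the hard design depends on $\rho$ and on the cut points. This dependence is unavoidable, since for a given $K$ the function \eqref{psi1} uses only finitely many thresholds.

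\section{Conclusion}

We have determined the minimax rate of the sparse zero-inflated Tobit model with correlated hurdles and attained it in polynomial time. The algorithm comes from a general criterion. A regular index model without hidden priors has a globally convergent IHT algorithm for every sub-Gaussian design. A model with a hidden prior has a quadratic barrier for some design.

The results have two limitations. First, $\Psi_1$ is obtained by a compactness argument. It is a finite object that does not depend on $n$, $d$ or $s_0$, but we give no bound on its size in terms of $K$. Second, Theorem \ref{t2} concerns low-degree and statistical query methods, and not all polynomial-time algorithms. Effective constants, a reduction from a standard hard problem, and the exact sample size needed in the presence of hidden priors remain open.

\appendix
\section*{Appendix: Proofs}

We prove the theorems first and collect the lemmas at the end. The following facts are used repeatedly.
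\begin{itemize}
\item We have $-1<g'<0$ and $g''>0$ (Sampford, 1953). The function $g(z)-\max(-z,0)$ is bounded.
\item By the Cauchy--Schwarz inequality, if $\|Z\|_{L^4}\le C\|Z\|_{L^2}$ and $P(A^c)\le1/(4C^4)$, then $E[Z^2I_A]\ge EZ^2/2$. By Assumption 2 we can therefore fix $R_0$ such that, for every $\|\Theta\|\le2K$, the event $A_0=\{\|\Theta'\x\|\le R_0,\ \|(\Theta^*)'\x\|\le R_0\}$ satisfies
\begin{equation}\label{trunc}
P(A_0)\ge3/4,\qquad E[(\x'v)^2I_{A_0}]\ge\|v\|^2/(2K)\quad\text{for all }v.
\end{equation}
\end{itemize}

\subsection*{Proof of Theorem \ref{t1}}

Write $G_j=G_{\Psi_j}$ and $e=\|\Theta-\Theta^*\|$, and let $e_+$ be the error after one update. We work on the event of Lemma \ref{dev}, for both $\Psi_1$ and $\Psi_2$. If $\Theta$ is $s$-sparse and $e\le K$, Lemmas \ref{dev} and \ref{ht} give
\begin{equation}\label{rec}
e_+\le\Big(1+\sqrt{s_0/s}\Big)\Big(\|\Theta+\eta_jG_j(\Theta)-\Theta^*\|+\eta_j\delta_n\Big),
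\qquad\delta_n=C\sqrt{\frac{s\log(d\vee n)}n}.
\end{equation}
We choose the estimating functions and step sizes first. We then take $s/s_0$ to be a large constant, and finally take $\eps$ small enough that $\delta_n$ is small.

\emph{Second stage.} Choose $b$ by Lemma \ref{embed} for the ball of radius $R_0$. By \eqref{inner}, Taylor's formula and \eqref{trunc}, for $e\le K$,
\begin{align*}
\langle G_2(\Theta),\Theta^*-\Theta\rangle
&=E\big[(\xi-u)'DB(u)'\{B(\xi)-B(u)\}\big]\\
&\ge E\|DB(u)(\xi-u)\|^2-CE\|\xi-u\|^3\ \ge\ 2c_2e^2-Ce^3
\end{align*}
for a constant $c_2>0$. Since $B$ is Lipschitz, we also have $\|G_2(\Theta)\|\le L_2e$. Fix $r\in(0,1]$ such that the inner product is at least $c_2e^2$ for $e\le r$, and set $\eta_2=c_2/L_2^2$. For $e\le r$,
\[
\|\Theta+\eta_2G_2(\Theta)-\Theta^*\|^2\le(1-c_2^2/L_2^2)e^2,
\]
so \eqref{rec} gives $e_+\le(1-c)e+C\delta_n$. Iterates that start within distance $r$ of $\Theta^*$ thus remain there, and they reach error $C\eps$ after $O(\log n)$ steps.

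\emph{First stage.} Suppose that $r/2\le e\le K$. By Assumption 2 and Jensen's inequality,
\[
E\exp\{(\|\xi\|^2+\|u\|^2)/(5K^4)\}\le2,\qquad E\|\xi-u\|^2\ge r^2/(4K).
\]
Lemma \ref{dual} and \eqref{inner} give one function $\Psi_1$, the same for all designs, such that
\begin{equation}\label{global}
\langle G_1(\Theta),\Theta^*-\Theta\rangle\ge2\qquad\text{whenever }r/2\le e\le K.
\end{equation}
We will only use that the left side is at least $1$. Since $\Psi_1$ is bounded, $\|G_1\|\le L_1$ everywhere. Set $\eta_1=\min\{L_1^{-2},r/(4L_1)\}$.

If $r/2\le e\le K$, then $\|\Theta+\eta_1G_1(\Theta)-\Theta^*\|^2\le e^2-\eta_1$, and \eqref{rec} gives $e_+\le e-\eta_1/(4K)$. If $e<r/2$, this norm is at most $3r/4$, and \eqref{rec} gives $e_+\le r$. The initial error is at most $K$. Hence the error is at most $r$ after $T_1=\lceil4K^2/\eta_1\rceil$ steps. Each step costs $O(nd)$.

\emph{Exhaustive search.} Minimize $n^{-1}\sum_i\|b(y_i)-B(\Theta'\x_i)\|^2$ over $\|\Theta\|_0\le s_0$ and $\|\Theta\|\le K$. The population excess loss is $E\|B(\xi)-B(u)\|^2\ge ce^2$, by Lemma \ref{embed} and \eqref{trunc}. By the last part of Lemma \ref{dev}, the minimizer satisfies $e^2\lesssim\eps$. Thus $e\le r$ when $\eps$ is small, and the second stage applies. \qed

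\subsection*{Proof of Theorem \ref{t2}}

We use the hidden-direction construction of Diakonikolas et al. (2017). Under the hidden prior, write $\xi=E\xi+A\zeta$, where $\zeta\in\R^{k'}$ is a linear function of $\xi-E\xi$ with identity covariance and $1\le k'\le k$. Then $\zeta$ is sub-Gaussian and $E[\zeta\mid y]=0$.

Let $s'=\lfloor(s_0-k)/k^2\rfloor$. Form $k's'$ disjoint blocks of $\lfloor d/(k's')\rfloor$ coordinates, and assign $s'$ blocks to each column of a matrix $W\in\R^{d\times k'}$. In each of its blocks, the column has one entry $\pm1/\sqrt{s'}$, with independent uniform position and sign. All other entries are zero, so $W'W=I$. Under $Q_W$, put
\[
\x=(1,z')',\qquad z=W\zeta+(I-WW')z_0,
\]
where $z_0\sim N(0,I_d)$ is independent of $(\zeta,y)$. Model \eqref{index} holds with intercepts $E\xi$ and slope matrix $WA'$, and Assumptions 1--2 hold for large $K$. Under $Q_0$, let $z\sim N(0,I_d)$ be independent of $y$, which keeps its marginal law.

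Let $\widetilde W$ be an independent copy of $W$. The matrix $W'\widetilde W$ is diagonal, with entries $\gamma_1,\ldots,\gamma_{k'}$. Each has variance at most $2k/d$ and is a sum of independent symmetric terms bounded by $1/s'$. Put $\gamma=\max_l|\gamma_l|$ and $m=\min\{s_0,\sqrt d\}$. Bernstein's inequality gives
\begin{equation}\label{overlap}
P(\gamma>a/m)\le Ce^{-ca}\quad(a>0),\qquad E\gamma^j\le(Cj/m)^j\quad(j\ge1).
\end{equation}

(i) Let $h_\iota$, $\iota\in\mathbb N_0^{k'}$, be the orthonormal Hermite polynomials, and put $\pi_\iota(y)=E[h_\iota(\zeta)\mid y]$. On polynomials in $z$, expectation under $Q_W$ is represented in $L^2(Q_0)$ by the formal series $\sum_\iota\pi_\iota(y)h_\iota(W'z)$. The degree-$j$ parts of the series for $W$ and $\widetilde W$ have inner product
\[
\Gamma_j=\sum_{|\iota|=j}E\pi_\iota^2\prod_l\gamma_l^{\iota_l}.
\]
We have $\Gamma_0=1$, and $\Gamma_1=0$ because the prior is hidden. Mehler's formula reads
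\[
\sum_\iota a^{|\iota|}h_\iota(\zeta)^2=(1-a^2)^{-k'/2}\exp\{a\|\zeta\|^2/(1+a)\}.
\]
Its expectation is finite for small $a>0$. Hence $|\Gamma_j|\le(C\gamma)^j$.

The square of the supremum in (i) equals $E\sum_{j_1+\cdots+j_n\le D}\prod_i\Gamma_{j_i}$. At most $2^jn^{j/2}$ sequences have sum $j$ and no entry equal to $1$. By \eqref{overlap}, the square is at most
\[
1+\sum_{j=2}^D(C\sqrt n\,D/m)^j=1+o(1).
\]

By injectivity of the family, $\xi$ and $y$ are dependent. There are thus a bounded Lipschitz function $F_1$ and a bounded function $F_2$ with $EF_2(y)=0$ and $E[F_1(\xi)F_2(y)]=2$. On a fresh observation, $F_1(\widehat\Theta'\x)F_2(y)$ has mean $0$ under $Q_0$. Under $Q_W$ its mean is at least $1$, provided $\|\widehat\Theta-\Theta^*\|\le c_0$ and $c_0$ is small. Comparing its average over $n$ fresh observations with $1/2$ gives the test.

(ii) We follow the argument of Feldman et al. (2017). Put $L_W=dQ_W/dQ_0$. Since $\sum_\iota E\pi_\iota^2<\infty$,
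\[
|E_{Q_0}(L_W-1)(L_{\widetilde W}-1)|=\Big|\sum_{j\ge2}\Gamma_j\Big|\le C\gamma^2 .
\]
Fix a query, with means $q_0,q_W$ and with variance $v_0$ under $Q_0$. Let $\mathcal E$ be the set of $W$ for which $q_W-q_0$ exceeds the tolerance, and suppose that $p=P(\mathcal E)>0$. Then $v_0>0$, and on $\mathcal E$,
\[
v_0\le q_0(1-q_0)\le q_W(1-q_W)+|q_W-q_0|\le2n(q_W-q_0)^2.
\]
By the Cauchy--Schwarz inequality and \eqref{overlap} with $a=\log^2d$,
\[
\frac{v_0}{2n}\le\big(E[q_W-q_0\mid\mathcal E]\big)^2
\le Cv_0\Big(\frac{\log^4d}{m^2}+\frac{e^{-c\log^2d}}{p^2}\Big).
\]
The condition on $n$ forces $p\le e^{-c\log^2d}$, with a smaller $c$. The same bound holds for $q_0-q_W$.

By a union bound, with probability $1-o(1)$ it is valid to answer every query by its mean under $Q_0$. The output produced by these answers does not depend on $W$. If $\gamma\le1/2$, the parameters for $W$ and $\widetilde W$ are at distance at least $\|A\|$. A fixed output is therefore within $\|A\|/3$ of the truth with probability at most $P(\gamma>1/2)^{1/2}$. This is $o(1)$ because $m\to\infty$. \qed

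\subsection*{Proof of Theorem \ref{t3}}

\emph{Step 1: regularity and absence of hidden priors.} The response is a fixed function of a nondegenerate Gaussian vector with mean $\xi$. This gives the smoothness in Assumption 3. It also shows that the law of the response is Lipschitz in $\omega\in\Omega$ in total variation, uniformly in $\xi$. Lemma \ref{bins} gives the rest of Assumption 3.

Suppose that a sub-Gaussian prior satisfies $E[\xi\mid y]=E\xi$, and write $f_\xi$ for \eqref{dens}. Then
\[
S(y)=E[(\xi-E\xi)f_\xi(y)]
\]
vanishes for almost every $y>0$. Conditioning on $\epsilon_2$ shows that each coordinate of $S$ is the convolution of a finite signed measure with $N_{0,\sigma^2-\kappa^2}$. Thus $S$ is real analytic, and it vanishes on all of $\R$, including below the detection limit.

We may now use the two moments behind Heckman's two-step method. Integrating the second coordinate of $S$ gives $\mathrm{Cov}(t,\Phi(t))=0$, so $t$ is constant. Integrating the first coordinate against $y$ and using \eqref{cum} gives $\Phi(t)\mathrm{Var}(\mu)=0$. The prior is a point mass.

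\emph{Step 2: one fit is accurate.} Let $\omega^\circ$ be the grid point nearest to $\omega^*$. By Lemma \ref{bins} and continuity, the constants of the second stage, including $r$, can be chosen uniformly over $\Omega$. Drawing the data with $\omega^*$ in place of $\omega^\circ$ changes $G_2$ by $O(n^{-1/2})$, which is absorbed in $\delta_n$.

For each $\omega_0\in\Omega$, take the function $\Psi_1$ in \eqref{global}. By Step 1, the left side of \eqref{global} remains at least $1$ for all true values $\omega^*$ in some ball around $\omega_0$. Cover $\Omega$ by finitely many of the concentric balls of half the radius. Give each grid point the function belonging to one of these smaller balls that contains it. For large $n$, the function given to $\omega^\circ$ is valid at $\omega^*$. The proof of Theorem \ref{t1} now yields
\begin{equation}\label{oracle}
\|\Theta_{\omega^\circ}-\Theta^*\|\lesssim\eps,\qquad\|\omega^\circ-\omega^*\|\lesssim n^{-1/2}.
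\end{equation}
The grid has $O(n)$ points, which gives the running time. From now on we condition on the first half of the sample.

\emph{Step 3: the likelihood test.} Let $\ell^*$ be the held-out log-likelihood at the truth, and let $h_\omega$ be the Hellinger distance between the fit at $\omega$ and the truth. We have $Ee^{(\ell(\omega)-\ell^*)/2}\le e^{-nh_\omega^2/4}$.

The $\chi^2$ divergence cannot increase when the latent Gaussian pair is mapped to $y$. Its formula for Gaussian laws, together with \eqref{oracle} and Assumption 2, gives
\[
Ee^{\ell^*-\ell(\omega^\circ)}
\le\Big[E\exp\big\{C/n+C\|(\Theta_{\omega^\circ}-\Theta^*)'\x\|^2\big\}\Big]^{n/2}\le e^{Cn\eps^2}.
\]
By Markov's inequality, with probability at least $1-C/n$,
\[
\ell(\omega)\le\ell^*-nh_\omega^2/2+6\log n\quad\text{for all }\omega,\qquad
\ell(\omega^\circ)\ge\ell^*-Cn\eps^2 .
\]
Hence $\omega^\circ$ passes the likelihood test, and every fit that passes has $h_\omega\lesssim\eps$.

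Fix a fit with $h_\omega\lesssim\eps$. Mark its parameters by hats, leave the true ones unmarked, and let $\Delta$ denote the true value minus the fitted value. Put $\delta=|\Delta t|+|\Delta M|+|\Delta V|$, which is a function of $\x$. On any event $A$ where both index vectors are bounded by a constant, Lemma \ref{inverse} gives
\begin{equation}\label{coords}
E\big[I_A\{\delta^2+|\Delta(\kappa^3)|^2\}\big]\lesssim\eps^2 .
\end{equation}
Taking $A=A_0$ and using \eqref{cum} and \eqref{trunc}, we obtain
\begin{equation}\label{rough}
\|\Delta\alpha\|+|\Delta(\kappa^3)|\lesssim\eps,\qquad
\|\Delta\beta\|+|\Delta\sigma|+|\Delta\rho|\lesssim\eps+|\Delta\kappa|.
\end{equation}
This proves \eqref{r1}.

For the last assertion of the theorem, put $Z=\x'\Delta\beta+\Delta\kappa\,g(t)$. Its hypothesis gives $\|Z\|_{L^2}\gtrsim\|\Delta\beta\|+|\Delta\kappa|\gtrsim\|Z\|_{L^4}$. Thus $\|Z\|_{L^2}\lesssim\|I_AZ\|_{L^2}$ when $A$ bounds the indices by a large enough constant. Since $|Z-\Delta M|\lesssim|\Delta t|$, \eqref{coords} gives $|\Delta\kappa|\lesssim\eps$, as required.

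\emph{Step 4: the means of the moment statistics.} Let $\bk=|\kappa|+|\widehat\kappa|$. Then
\begin{equation}\label{cube}
|\Delta\kappa|\le\bk,\qquad\bk^2|\Delta\kappa|\le4|\Delta(\kappa^3)|.
\end{equation}
Let $A=\{\|\widehat\xi\|\le R_0,\ \|\Delta\xi\|\le1\}$ and $\widehat N=N_{\widehat M,\widehat V}$. All expansions below are uniform on $A$ and in $y\in[0,1]$. Since $\partial_VN=\partial_M^2N/2$,
\[
N_{M,V}-\widehat N=\Delta M\,\partial_M\widehat N+\tfrac12\{\Delta V+(\Delta M)^2\}\,\partial_M^2\widehat N
+O(|\Delta M|^3+\delta|\Delta V|).
\]
With the smooth function $R$ of Lemma \ref{inverse}, and using \eqref{cube},
\[
\kappa^3R-\widehat\kappa^3\widehat R
=\Delta(\kappa^3)\widehat R+\kappa^3(R-\widehat R)
=\tfrac16\Delta(\kappa^3)g''(\widehat t)\,\partial_M^3\widehat N+O(\bk^3\delta+\bk|\Delta(\kappa^3)|).
\]
By \eqref{bio}, $\int\psi_j\widehat f=O(\bk^3)$. Replacing $\Phi(\widehat t)$ by $\Phi(t)$ in this integral therefore costs $O(\bk^3\delta)$. Applying \eqref{bio} to the two expansions gives
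\begin{align*}
\int\psi_2(f-\widehat f)&=\tfrac12\Phi(t)\{\Delta V+(\Delta M)^2\}+O(\mathcal R),\\
\int\psi_3(f-\widehat f)&=\tfrac16\Phi(t)g''(\widehat t)\Delta(\kappa^3)+O(\mathcal R),
\end{align*}
where $\mathcal R=|\Delta M|^3+\delta|\Delta V|+\bk^3\delta+\bk|\Delta(\kappa^3)|$.

We next average over $\x$. By \eqref{coords} and \eqref{rough},
\[
E[I_A|\Delta M|^3]\le\|I_A\Delta M\|_{L^2}\|\Delta M\|_{L^4}^2\lesssim\eps(\eps+\bk)^2.
\]
The summands of $U_j$ are bounded. The event $\{\|\Delta\xi\|>1\}$ thus contributes at most $CE\|\Delta\xi\|^4\lesssim\eps^4+\bk|\Delta(\kappa^3)|$ to their means, by \eqref{rough} and \eqref{cube}. Consequently,
\begin{align}
EU_2&=\tfrac12E[I_A\Phi(t)\Delta V]+O(\eps^2+\bk^2),\label{u2}\\
EU_3&=\tfrac16\Delta(\kappa^3)\,E[I_A\Phi(t)g''(\widehat t)]
+O\big(\eps^3+\eps\bk^2+\eps\|I_A\Delta V\|_{L^2}+\bk|\Delta(\kappa^3)|\big).\label{u3}
\end{align}

\emph{Step 5: the moment tests.} By Hoeffding's inequality, $|U_j-EU_j|\lesssim\lambda_n$ over the whole grid with probability at least $1-C/n$. At $\omega^\circ$, \eqref{oracle} gives
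\[
|\Delta(\kappa^3)|\lesssim n^{-1/2},\qquad\bk^2\lesssim\widehat\kappa^2+1/n,\qquad
\|I_A\Delta V\|_{L^2}\lesssim n^{-1/2}+\bk^2.
\]
The constants in the bounds for this fit do not depend on $C_1$. By \eqref{u2} and \eqref{u3}, $\omega^\circ$ passes both moment tests when $C_1$ is large. The algorithm therefore returns a fit.

We claim that any returned fit satisfies
\begin{equation}\label{final}
|\Delta(\kappa^3)|\lesssim\lambda_n+\eps^3+\eps\bk^2 .
\end{equation}
If $\bk$ exceeds a small constant, this follows from \eqref{rough}. Otherwise $P(A)\ge1/2$, so $E[I_A\Phi(t)]$ and $E[I_A\Phi(t)g''(\widehat t)]$ are bounded below. Since $|g'|<1$, we have $|\Delta V-\Delta(\sigma^2)|\le\bk^2$ for every $\x$. The test on $U_2$ and \eqref{u2} bound the scalar $|\Delta(\sigma^2)|$, and hence $|\Delta V|$, by $C(\lambda_n+\eps^2+\bk^2)$. Insert this bound in \eqref{u3}, use the test on $U_3$, and absorb the term $\bk|\Delta(\kappa^3)|$ into the left side. This proves \eqref{final}.

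By \eqref{cube} and \eqref{final},
\[
|\Delta\kappa|\lesssim\min\big\{\bk,\ \eps+(\lambda_n+\eps^3)/\bk^2\big\}.
\]
If $\bk\le\eps$, this is $O(\eps)$. Otherwise it is at most $C\eps+C\min\{\bk,\lambda_n/\bk^2\}$. The last minimum is bounded both by $\lambda_n^{1/3}$ and by $\lambda_n/\kappa^2$. Together with \eqref{rough}, this proves \eqref{r2}. \qed

\subsection*{Proof of Theorem \ref{t4}}

The first claim follows the usual argument for sparse regression (Raskutti et al., 2011). Fix $\omega=(1,0)$ and set one of $\alpha,\beta$ to zero. By the sparse Varshamov--Gilbert bound, the other can range over at least $\max\{2,\exp(cs_0\log(d/s_0))\}$ vectors that are $s_0$-sparse, have norm $c'a_n$, and have pairwise distances at least $c'a_n/2$. By data processing from $(y^*,w^*)$, the Kullback--Leibler divergences between the corresponding samples are at most $2n(c'a_n)^2$. For small $c'$, Fano's inequality gives the claims for $\alpha$ and $\beta$. When the number of vectors is bounded, the two-point bound gives them instead. Lemma \ref{inverse} and \eqref{trunc} show that $h\gtrsim\|\Delta\alpha\|$, which gives the claim for $h$.

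For the second claim, set $\alpha=0$ and $\sigma=1$, and let all slopes of $\beta$ vanish. Compare the two parameters with $\rho=\pm\kappa$ and intercept $\beta_0=\mp\kappa g(0)$. Under both, $P(w^*>0)=1/2$. Given $w^*>0$, the variable $y^*/\sqrt{1-\kappa^2}$ is distributed as a standard normal plus an independent term $\pm\tilde\kappa Z$. Here $\tilde\kappa=\kappa/\sqrt{1-\kappa^2}$, and $Z=|\epsilon_2|-g(0)$ is centred and sub-Gaussian.

Let $F_\pm$ be the two densities. We compare them through their moments, as in Cai and Low (2011). Jensen's inequality gives $F_-\ge\phi\exp(-\tilde\kappa^2EZ^2/2)$. For small $\kappa$, the Hermite expansion gives
\[
\int\frac{(F_+-F_-)^2}{\phi}=4\sum_{j\ge3\text{ odd}}\frac{\tilde\kappa^{2j}(EZ^j)^2}{j!}\lesssim\kappa^6 .
\]
The Kullback--Leibler divergence between the observed samples is thus at most $Cn\kappa^6$. By the Bretagnolle--Huber inequality, every test errs with probability at least $\frac14e^{-Cn\kappa^6}$ under one of the two parameters. Their intercepts differ by $2\kappa g(0)$ and their correlations by $2\kappa$. Since $g(0)>1/2$, taking $\kappa=2a$ finishes the proof. \qed

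\subsection*{Proof of Theorem \ref{t5}}

Assumption 3 follows from the Gaussian latent representation and Lemma \ref{bins}. Write $p_0(\xi),\ldots,p_J(\xi)$ for the category probabilities.

\emph{Independent hurdles.} Let $\rho=0$, and take a sub-Gaussian prior with constant posterior mean $(\bar\mu,\bar t)$. The events $\{y>0\}$ and $\{y>y_{(1)}\}$ have conditional probabilities $\Phi(t)\Phi(\mu)$ and $\Phi(t)\Phi(\mu)q(\mu)$, where $q(\mu)=\Phi(\mu-y_{(1)})/\Phi(\mu)$. Hence
\[
E\big[\Phi(t)\Phi(\mu)(\mu-\bar\mu)\{q(\mu)-q(\bar\mu)\}\big]=0 .
\]
Since $g$ is strictly decreasing, $q$ is strictly increasing, so $\mu$ is constant. Then $\mathrm{Cov}(t,\Phi(t))=0$, so $t$ is constant. There is no hidden prior.

\emph{Correlated hurdles.} Let $\rho\ne0$. Consider the vectors $(\int\xi\,p_j(\xi)\,d\nu)_{j=0}^J$, where $\nu$ ranges over laws on $\R^2$ with a bounded, compactly supported density. They form a convex subset of $\R^{2(J+1)}$. It suffices to show that this set contains zero. The corresponding $\nu$ is then a hidden prior. The divergence in Theorem \ref{t2}(ii) is finite for it, because the response takes finitely many values and $dQ_W/dQ_0$ is bounded.

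Suppose that the set does not contain zero. By separation and continuity, there are vectors $\Lambda_0,\ldots,\Lambda_J\in\R^2$, not all zero, such that
\begin{equation}\label{sep}
\sum_{j=0}^Jp_j(Rv)\,\Lambda_j'v\ge0\qquad\text{for all }v\in\R^2\text{ and }R>0.
\end{equation}
We let $R\to\infty$ and use the following observation. A linear form that is nonnegative on two open half-planes with linearly independent normals must vanish.

If $v_1<0$ or $v_2<0$, then $p_0(Rv)\to1$. Hence $\Lambda_0=0$. For $\xi=Rv$ and bounded $y$, differentiating \eqref{dens} gives
\[
(\log f)'(y)=R\,\theta(v)+O(1),\qquad
\theta(v)=v_1+\frac{\rho}{1-\rho^2}\max(\rho v_1-v_2,0).
\]
If $\theta(v)>0$, it follows that $p_j/p_{j+1}\to0$ for $1\le j<J$. If $\theta(v)<0$, concavity of $\log f$ gives $(\log f)'\le-cR$ on $[0,\infty)$, so $p_{j+1}/p_j\to0$ for $1\le j<J$.

The linear forms $v_1$ and $(v_1-\rho v_2)/(1-\rho^2)$ are linearly independent. If $\rho>0$, then $\theta$ is their maximum, so $\{\theta>0\}$ contains two half-planes as in the observation. Take the largest $j$ with $\Lambda_j\ne0$ and divide \eqref{sep} by $p_j$. In the limit, $\Lambda_j'v\ge0$ on $\{\theta>0\}$, so $\Lambda_j=0$. This is a contradiction. If $\rho<0$, then $\theta$ is their minimum, and the same argument applies on $\{\theta<0\}$ with the smallest such $j$. \qed

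\subsection*{Technical Lemmas}

\begin{lem}\label{dual}
Suppose that $\xi\mapsto P_\xi$ is continuous in total variation and has no hidden prior. Given $a,H>0$, let $\mathcal M$ be the set of laws $Q$ of $(\xi,u)\in\R^{2k}$ satisfying
\[
E_Q\exp\{(\|\xi\|^2+\|u\|^2)/H\}\le2,\qquad E_Q\|\xi-u\|^2\ge a.
\]
Let $y\mid(\xi,u)\sim P_\xi$. There is a function $\Psi$ of the form \eqref{psi1} such that
\[
\mathcal L(Q,\Psi):=E_Q[(\xi-u)'\Psi(y,u)]\ge2\qquad\text{for all }Q\in\mathcal M.
\]
\end{lem}

\begin{proof}
The exponential moment bound gives tightness, and uniform integrability of functions with quadratic growth. Hence $\mathcal M$ is convex and weakly compact. For each $\Psi$, the function $\int\Psi(y,u)P_\xi(dy)$ is bounded and continuous. Thus $Q\mapsto\mathcal L(Q,\Psi)$ is affine and continuous on $\mathcal M$.

Suppose that some $Q\in\mathcal M$ has $\mathcal L(Q,\Psi)=0$ for all $\Psi$. The functions $\cos(w'u+a')I\{y\le c\}$ determine finite signed measures, so $E[\xi\mid y,u]=u$. For almost every $u$, the conditional law of $\xi$ given $u$ then has a constant posterior mean, equal to $u$. It also satisfies $E[e^{\|\xi\|^2/H}\mid u]<\infty$. Since there is no hidden prior, it is the point mass at $u$. This contradicts $E_Q\|\xi-u\|^2\ge a$.

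The open sets $\{Q:\mathcal L(Q,\Psi)\ne0\}$ therefore cover $\mathcal M$. Choose a finite subcover, given by $\Psi^{(1)},\ldots,\Psi^{(p)}$. The image of $\mathcal M$ under $Q\mapsto(\mathcal L(Q,\Psi^{(l)}))_{l\le p}$ is a compact convex subset of $\R^p$ that excludes the origin. Some linear functional is at least $2$ on this image. The corresponding linear combination of the $\Psi^{(l)}$ is the required function.
\end{proof}

\begin{lem}\label{embed}
Under Assumption 3, for every closed ball there is a finite vector $b$ of indicators of half-lines such that $B(u)=\int b\,dP_u$ satisfies
\[
\|DB(u)v\|\ge c\|v\|,\qquad\|B(\xi)-B(u)\|\ge c\|\xi-u\|
\]
for all $\xi,u$ in the ball and all $v\in\R^k$.
\end{lem}

\begin{proof}
For each $u$ and unit vector $v$, the derivative of $P_u$ in direction $v$ is a nonzero signed measure. It gives nonzero mass to some half-line, and this persists in a neighbourhood of $(u,v)$. Compactness gives the first bound with finitely many half-lines. Taylor's formula then gives the second bound for $\|\xi-u\|\le c'$. The pairs in the ball with $\|\xi-u\|\ge c'$ form a compact set. By injectivity, finitely many further half-lines separate all of them.
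\end{proof}

\begin{lem}\label{dev}
Let Assumption 2 hold, and let $\Psi$ be bounded and Lipschitz in $u$, uniformly in $y$. With probability at least $1-1/n$,
\[
\big\|\{\widehat G_\Psi(\Theta)-G_\Psi(\Theta)\}_S\big\|\le C\sqrt{s\log(d\vee n)/n}
\]
for all $s$-sparse $\Theta$ with $\|\Theta\|\le2K$ and all sets $S$ of at most $2s$ entries. The same uniform bound holds for the centred average of a bounded scalar function of $(y,\Theta'\x)$ that is uniformly Lipschitz in its second argument.
\end{lem}

\begin{proof}
It suffices to bound $\langle\widehat G_\Psi(\Theta)-G_\Psi(\Theta),Z\rangle$ over $2s$-sparse matrices $Z$ of unit norm. For fixed $(\Theta,Z)$, this is an average of independent centred sub-Gaussian variables. It exceeds $a$ in absolute value with probability at most $2e^{-cna^2}$.

As a function of $(\Theta,Z)$, it is Lipschitz with constant at most $C(n^{-1}\sum_i\|\x_i\|^2+E\|\x\|^2)$. By Markov's inequality, this is at most $Cnd$ with probability at least $1-1/(2n)$. The pairs $(\Theta,Z)$ have a net of mesh $(n^2d)^{-1}$ with at most $\exp\{Cs\log(d\vee n)\}$ points. A union bound completes the proof. The scalar case is identical.
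\end{proof}

The next bound follows from Lemma 1 of Jain et al. (2014), and is used in this form by Yang, Zhu and Lian (2024).

\begin{lem}\label{ht}
Let $\|\Theta^*\|_0\le s_0<s$. For any $Z$, let $S$ be the union of the support of $\Theta^*$ and the entries kept by $H_s(Z)$. Then
\[
\|H_s(Z)-\Theta^*\|\le(1+\sqrt{s_0/s})\,\|(Z-\Theta^*)_S\|.
\]
\end{lem}

\begin{proof}
There is nothing to prove if $|S|\le s$. Otherwise, $\|Z_S-H_s(Z)\|^2$ is the sum of the $|S|-s$ smallest squared entries of $Z$ in $S$. The quantity $\|Z_S-\Theta^*\|^2$ is at least the sum of the $|S|-s_0$ smallest. The first is thus at most $(|S|-s)/(|S|-s_0)\le s_0/s$ times the second. Now apply the triangle inequality.
\end{proof}

\begin{lem}\label{bins}
Fix $\omega$ and three disjoint intervals with nonempty interiors. The map from $(\mu,t)$ to the integrals of $f$ over these intervals is injective, and its derivative is injective at every point.
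\end{lem}

\begin{proof}
Rescale so that $\sigma=1$. Put $a=(t-\rho\mu)/\sqrt{1-\rho^2}$ and $\tau=\rho/\sqrt{1-\rho^2}$. Up to a constant,
\[
\log f(y)=-(y-\mu)^2/2+\log\Phi(a+\tau y).
\]
For $(\mu,a)\ne(\tilde\mu,\tilde a)$, the difference of the log-densities has second derivative $\tau^2\{g'(a+\tau y)-g'(\tilde a+\tau y)\}$. Since $g''>0$, the difference is strictly convex, strictly concave, or affine and not identically zero. It has at most two zeros. It therefore has a strict sign on the interior of one of the three intervals, and the two integrals over that interval differ.

A derivative in a nonzero direction has the form $f(y)\{v_1(y-\mu)+v_2g(a+\tau y)\}$. The factor in braces has at most two zeros for the same reason, so one of the three integrals is nonzero.
\end{proof}

The last lemma uses the idea of the centred parameterization of the skew-normal law (Azzalini, 1985).

\begin{lem}\label{inverse}
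In the coordinates $(t,M,V,\kappa)$,
\[
f=\Phi(t)\{N_{M,V}+\kappa^3R\},\qquad R\big|_{\kappa=0}=\tfrac16g''(t)\,\partial_M^3N_{M,V},
\]
where $R$ is a smooth function of $(y,t,M,V,\kappa)$. On any compact set of parameters with $\sigma>0$ and $|\rho|<1$, any two sub-densities satisfy
\[
\int_0^1|f-\widehat f|\,dy\ge c\,\big(|\Delta t|+|\Delta M|+|\Delta V|+|\Delta(\kappa^3)|\big).
\]
The Hellinger distance between the two response laws is at least half of the left side.
\end{lem}

\begin{proof}
By \eqref{cum}, the change of coordinates is a diffeomorphism between open sets, so $f$ is smooth in the new coordinates. For fixed $t,M,V$ and $z$, the logarithm of the moment generating function of $f/\Phi(t)$ is
\[
Mz+Vz^2/2+g''(t)\kappa^3z^3/6+O(\kappa^4).
\]
The Gaussian tails in \eqref{dens} allow differentiation under the integral. By uniqueness of the Laplace transform, the first two $\kappa$-derivatives of $f/\Phi(t)$ vanish at $\kappa=0$, and the third equals $g''(t)\partial_M^3N_{M,V}$. Taylor's formula with integral remainder gives the representation.

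Now use $\kappa^3$ as the fourth coordinate. The derivative of $\kappa^3R$ with respect to $\kappa^3$ is $R+\kappa\,\partial_\kappa R/3$, which is continuous at $\kappa=0$. Thus the map $(t,M,V,\kappa^3)\mapsto f\in L^1(0,1)$ is continuously differentiable.

The map is injective. Indeed, $f$ is analytic in $y$, so its restriction to $(0,1)$ determines its mass and the cumulants \eqref{cum}. These determine the four coordinates because $g''>0$.

Its derivative is also injective. At $\kappa=0$, the four partial derivatives are nonzero multiples of $\partial_M^lN_{M,V}$, $l=0,\ldots,3$, which are linearly independent on $(0,1)$. At $\kappa\ne0$, a directional derivative is analytic in $y$. If it vanishes on $(0,1)$, it vanishes on $\R$. The derivatives of the mass and of the three cumulants in that direction then vanish, so the direction is zero.

An injective, continuously differentiable map on an open subset of $\R^4$ with injective derivative has a Lipschitz inverse on each compact set. This gives the inequality. The final statement is the Cauchy--Schwarz inequality.
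\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}

\hspace*{-1.5em}Azzalini, A. (1985). A class of distributions which includes the normal ones. \emph{Scand. J. Statist.} 12.

Balakrishnan, S., Wainwright, M. J. and Yu, B. (2017). Statistical guarantees for the EM algorithm: from population to sample-based analysis. \emph{Ann. Statist.} 45.

Blumensath, T. and Davies, M. E. (2009). Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.} 27.

Blundell, R. and Meghir, C. (1987). Bivariate alternatives to the Tobit model. \emph{J. Econometrics} 34.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.

Cragg, J. G. (1971). Some statistical models for limited dependent variables with application to the demand for durable goods. \emph{Econometrica} 39.

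Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. \emph{COLT}.

Daskalakis, C., Rohatgi, D. and Zampetakis, M. (2020). Truncated linear regression in high dimensions. \emph{NeurIPS}.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} 64.

Harris, M. N. and Zhao, X. (2007). A zero-inflated ordered probit model, with an application to modelling tobacco consumption. \emph{J. Econometrics} 141.

Heckman, J. J. (1979). Sample selection bias as a specification error. \emph{Econometrica} 47.

Jacobson, T. and Zou, H. (2024). High-dimensional censored regression via the penalized Tobit likelihood. \emph{J. Bus. Econom. Statist.} 42.

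Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NeurIPS}.

Juditsky, A. and Nemirovski, A. (2019). Signal recovery by stochastic optimization. \emph{Autom. Remote Control} 80.

Kakade, S., Kalai, A., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. \emph{NeurIPS}.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In \emph{Mathematical Analysis, its Applications and Computation}. Springer.

Lee, L.-F. and Chesher, A. (1986). Specification testing when score test statistics are identically zero. \emph{J. Econometrics} 31.

Moulton, L. H. and Halsey, N. A. (1995). A mixture model with detection limits for regression analyses of antibody response to vaccine. \emph{Biometrics} 51.

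M\"uller, P. and van de Geer, S. (2016). Censored linear model in high dimensions. \emph{TEST} 25.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57.

Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. \emph{Bernoulli} 6.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.} 24.

Smith, M. D. (2003). On dependency in double-hurdle models. \emph{Statist. Papers} 44.

Song, Z. (2026). Minimax slope estimation and support recovery under weak Gaussian selection. arXiv:2610.24749.

Troiani, E., Dandi, Y., Defilippis, L., Zdeborov\'a, L., Loureiro, B. and Krzakala, F. (2025). Fundamental computational limits of weak learnability in high-dimensional multi-index models. \emph{AISTATS}.

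Wang, L., Yang, Z. and Wang, Z. (2019). Statistical-computational tradeoff in single index models. \emph{NeurIPS}.

Wang, Z., Gu, Q., Ning, Y. and Liu, H. (2015). High dimensional EM algorithm: statistical optimization and asymptotic normality. \emph{NeurIPS}.

Yang, C., Zhu, Z. and Lian, H. (2024). Distributed iterative hard thresholding for variable selection in Tobit models. arXiv preprint.
\par\endgroup

\end{document}
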